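# One Network with Integer Weights Matches the Weisfeiler-Leman Test on All Relational Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing networks on relational hypergraphs are bounded in power by a relational Weisfeiler-Leman test. Huang et al. (2025) attain this bound with a network that is built for the given hypergraph and whose width grows with the number of nodes. Even on ordinary graphs, a fixed-depth network with rational weights attaining the bound on all inputs was known only under Schanuel's conjecture. We give one explicit network that matches every round of the test on every relational hypergraph, with no unproved hypothesis. It has scalar features, softplus activations, sum aggregation, and the same integer weights in all layers. We then study the product-type messages used in practice. For maximum arity $m$, they can match the test exactly when the width is at least $m-1$, and each smaller width corresponds to a strictly weaker test. HCNets with linear relation maps are bounded by the weakest of these tests at every width, and a small modification reaches full power at the optimal width.

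## 1 Introduction

A knowledge graph stores facts about pairs of entities, but many facts involve more, as in $\mathsf{Prescribes}(\mathsf{doctor},\mathsf{drug},\mathsf{patient})$. A set of such ordered facts is a *relational hypergraph*. For predicting missing facts, Huang et al. (2025) introduced hypergraph relational message passing networks (HR-MPNNs) and their conditional counterparts (HC-MPNNs). Their main theorem identifies the distinguishing power of these models with that of a Weisfeiler-Leman test, $\mathsf{hrwl}_1$.

**Motivation.** The network in that theorem is constructed after the hypergraph is given. For $n$ nodes and maximum arity $m$, it has width $nm$, and its weights depend on the facts. An inductive model must instead be fixed before its input is seen.

On graphs, fixed networks of full power exist for almost all *real* weights (Amir et al., 2023; Bravo et al., 2024), but the exceptional set could contain every rational choice. Kojelis & Lutz (2026) asked whether rational weights suffice at constant depth, and proved that they do if Schanuel's conjecture holds.

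Higher arities raise a second difficulty. Consider the facts

$$r(a_1,a_2,v),\ r(a_2,a_3,v),\ r(a_3,a_1,v),\qquad r(a_2,a_1,v'),\ r(a_3,a_2,v'),\ r(a_1,a_3,v'). \tag{1}$$

If the $a_j$ have different colors, one round of the test separates $v$ from $v'$. Yet the two nodes receive the same sum if messages are coordinatewise products of shifted features, as they are in HCNets, the architecture evaluated by Huang et al.

**Approach.** We address two questions.

1. *Can one concrete network match the test on all inputs?* We arrange for every feature to be the logarithm of an irreducible polynomial evaluated at Euler's number. Adding features multiplies polynomials, so unique factorization recovers the summands.
2. *What do product-type messages lose?* We show that at width $d$ they see a fact through $d$ unordered bags of its entities, and we analyze the resulting tests.

**Contributions.**

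- We strengthen Theorems 4.1 and 5.1 of Huang et al. (2025) from one network of width $nm$ per hypergraph to a single network of width $1$ with integer weights, with an explicit gap between different features (Theorem 4.1, Corollary 5.1).
- We answer the question of Kojelis & Lutz (2026) unconditionally, within their own architecture (Corollary 4.3).
- We characterize multi-affine messages at every width and show that the threshold for full power is exactly $m-1$ (Theorem 4.4). We locate HCNets in this hierarchy and modify them to meet the threshold (Section 5.2).

## 2 Related work

**Simulating the test.** The correspondence between message passing and the Weisfeiler-Leman test is due to Morris et al. (2019) and Xu et al. (2019). It was extended to knowledge graphs by Barceló et al. (2022) and Huang et al. (2023), and to relational hypergraphs by Huang et al. (2025). These simulations depend on the input or on its size, as does the much smaller one of Aamand et al. (2022). For piecewise polynomial activations at fixed depth, such a dependence is unavoidable (Khalife & Basu, 2023). Rosenbluth & Grohe (2025) use fixed rational weights, but let the number of iterations depend on the input.

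**Uniform simulations.** Amir et al. (2023) and Bravo et al. (2024) use analytic activations with generic real weights, and our Appendices C and E build on their method. Khalife & Basu (2023) apply the Lindemann-Weierstrass theorem to trees of depth two. The closest work is Kojelis & Lutz (2026). Assuming Schanuel's conjecture, they obtain width $1$ and shared integer weights on graphs, for activations such as sigmoid, $\tanh$ and $\exp$. Two encoding devices that we use also appear there: weights $1$ and $2$ to separate a node from its neighbors, and powers of two to record positions.

**Tree polynomials.** Encoding rooted trees by irreducible polynomials goes back at least to Miller & Reif (1991); see also Liu (2021). Arvind et al. (2024) obtain a univariate complete invariant from Eisenstein's criterion at the prime $2$. We use the same algebraic idea. Our addition is that softplus units with sum aggregation carry out such a recursion exactly, on a logarithmic scale. The transcendence of one number then replaces Schanuel's conjecture.

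## 3 Relational hypergraphs and message passing

**Relational hypergraphs.** Fix relation types $R=\{1,\dots,|R|\}$ with arities $\mathsf{ar}(r)\ge1$ and maximum arity $m\ge 2$. A *relational hypergraph* $G=(V,E,R,c)$ has a finite node set $V$, a set $E$ of facts $e=r(u_1,\dots,u_{\mathsf{ar}(r)})$, and a coloring $c$ of $V$ by positive integers. Any countable set of colors can be numbered in this way. We write $\rho(e)=r$ and $e(j)=u_j$, and put $E(v)=\{(e,i)\mid e\in E,\ e(i)=v\}$. A node may occur several times in one fact.

**The test.** Let $\tau$ be an injective map, the same for all hypergraphs. The test of Huang et al. (2025) starts from $\mathsf{hrwl}_1^{(0)}=c$ and sets

$$\mathsf{hrwl}_1^{(\ell+1)}(v)=\tau\Big(\mathsf{hrwl}_1^{(\ell)}(v),\ \{\!\!\{\big(\{(\mathsf{hrwl}_1^{(\ell)}(e(j)),j)\mid j\ne i\},\rho(e)\big)\mid (e,i)\in E(v)\}\!\!\}\Big).$$

**HR-MPNNs.** An HR-MPNN starts from features $h_v^{(0)}$ determined by $c(v)$. In each layer, every $(e,i)\in E(v)$ sends $v$ a message computed from $\rho(e)$ and $\{(h^{(\ell)}_{e(j)},j)\mid j\neq i\}$. The messages are aggregated and combined with $h_v^{(\ell)}$ to give $h_v^{(\ell+1)}$. The *width* is the dimension of the node features.

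**Uniform refinements.** Let $\xi,\xi'$ assign values to the nodes of all hypergraphs. We write $\xi\preceq\xi'$ if $\xi(v)=\xi(v')$ implies $\xi'(v)=\xi'(v')$ for all nodes $v,v'$, *in the same or in different hypergraphs*. We write $\xi\equiv\xi'$ if both directions hold.

Theorem 4.1 of Huang et al. (2025) has two parts. The first, applied to disjoint unions, says that $\mathsf{hrwl}_1^{(\ell)}\preceq h^{(\ell)}$ for every HR-MPNN. The second says that for each $G$ and $L$, some HR-MPNN induces the same partitions of the nodes of $G$ as the first $L$ rounds of the test.

## 4 Hypergraph relational MPNNs

### 4.1 A uniform Weisfeiler-Leman theorem for HR-MPNNs

Let $\operatorname{sp}(x)=\log(1+\exp x)$ be the softplus activation. Two softplus units in sequence compute

$$\psi(x)=\operatorname{sp}(\operatorname{sp}(x))=\log(2+\exp x).$$

Our network is

$$\begin{aligned}
h_v^{(0)}&=\psi(c(v)),\\
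\mu_{e,i}^{(\ell)}&=\psi\Big(\rho(e)+\sum_{j\ne i}2^{j-1}h_{e(j)}^{(\ell)}\Big),\\
h_v^{(\ell+1)}&=\psi\Big(1+h_v^{(\ell)}+2\sum_{(e,i)\in E(v)}\mu_{e,i}^{(\ell)}\Big).
\end{aligned}\tag{2}$$

**Theorem 4.1.** *For the HR-MPNN (2) and all $\ell\ge0$, the following hold.*

1. *$h^{(\ell)}\equiv\mathsf{hrwl}_1^{(\ell)}$.*
2. *Two hypergraphs have the same value of $\sum_v h_v^{(\ell)}$ if and only if they have the same multiset of $\mathsf{hrwl}_1^{(\ell)}$ colors.*
3. *Let $v,v'$ lie in hypergraphs with colors at most $K$ and with $|E(w)|\le\Delta$ for all nodes $w$, where $\Delta\ge1$. Put $D=K\,(2\Delta(|R|+2^m))^{\ell}$. If $\mathsf{hrwl}_1^{(\ell)}$ separates $v$ from $v'$, then*
$$|h_v^{(\ell)}-h_{v'}^{(\ell)}|\ge\exp(-4\cdot10^5D^3).$$

Item (1) reverses the quantifiers of the earlier theorem: the network is chosen before the hypergraph and before the number of rounds. By item (3), for a fixed vocabulary and depth, differences between features appear within polynomially many digits. The proof is in Appendix A.

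**Example 4.2.** Take a single fact $r(u,v)$ with $r=1$ and $c(u)=c(v)=1$. Every quantity in (2) has the form $\log P(\exp 1)$ for a polynomial $P$. Both nodes start with $P=X+2$. The message to $v$ has polynomial $M=2+X(X+2)$, while the message to $u$ has $2+X(X+2)^2$. The new polynomial of $v$ is $2+X(X+2)M^2$. After subtracting $2$, dividing by $X$ and factoring, the factor of odd multiplicity is the old state of $v$, and the rest lists its messages. $\diamond$

The result is new for ordinary graphs too. Kojelis & Lutz (2026) consider directed graphs with input features $\lambda(v)\in\mathbb Q_{\ge0}^N$. Their networks consist of a feedforward initialization followed by layers $\sigma(Ch_v+A\sum_{w\in N(v)}h_w+b)$, where $N(v)$ is the set of out-neighbors of $v$. Such a network *matches 1-WL* if, across all graphs, layer $\ell$ separates the same nodes as round $\ell$ of color refinement, and its sum over all nodes separates the same graphs.

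**Corollary 4.3.** *The width-one network*

$$h_v^{(0)}=\psi\Big(1+\sum_{j=1}^N2^{j-1}\psi(1+\lambda(v)_j)\Big),\qquad h_v^{(\ell+1)}=\psi\Big(1+h_v^{(\ell)}+2\sum_{w\in N(v)}h_w^{(\ell)}\Big)$$

*matches 1-WL. So does a width-two network with activation $\operatorname{sp}$, an initialization with integer weights, and in every layer*

$$C=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad A=\begin{pmatrix}2&2\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.$$

Thus the conclusion of their main theorem holds unconditionally for the activation $\psi$ (Appendix B).

### 4.2 A Weisfeiler-Leman test for multi-affine HR-MPNNs

Network (2) applies a non-linearity to each message, whereas HCNets only multiply features together. We call an HR-MPNN *multi-affine of width $d$* if its node features lie in $\mathbb R^d$ and

$$h_v^{(\ell+1)}=\mathrm{Up}^{(\ell)}\Big(h_v^{(\ell)},\sum_{(e,i)\in E(v)}M^{(\ell)}_{\rho(e),i}\big((h^{(\ell)}_{e(j)})_{j\ne i}\big)\Big),$$

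where each $M^{(\ell)}_{r,i}$ is affine in each argument separately. The dimension of the messages and the update functions are unrestricted.

A *$d$-pattern* for $(r,i)$ is a map $f:\{1,\dots,\mathsf{ar}(r)\}\setminus\{i\}\to\{0,1,\dots,d\}$. It discards the positions labeled $0$ and sorts the others into $d$ bags. For a coloring $\chi$, let

$$\mathrm{bag}_f^\chi(e)=\big(\{\!\!\{\chi(e(j))\mid f(j)=s\}\!\!\}\big)_{s=1,\dots,d}.$$

The *$d$-bag test* starts from $\mathsf{bwl}_d^{(0)}=c$. With $\chi=\mathsf{bwl}_d^{(\ell)}$, it sets

$$\mathsf{bwl}_d^{(\ell+1)}(v)=\tau\Big(\chi(v),\ \{\!\!\{(\rho(e),i,f,\mathrm{bag}^\chi_f(e))\mid(e,i)\in E(v),\ f\text{ a $d$-pattern for }(\rho(e),i)\}\!\!\}\Big).$$

**Theorem 4.4.** *For $d\ge1$, the following hold.*

1. *Every multi-affine HR-MPNN of width $d$ satisfies $\mathsf{bwl}_d^{(\ell)}\preceq h^{(\ell)}$ in every layer $\ell$.*
2. *For every $L$, some multi-affine HR-MPNN of width $d$ with analytic updates satisfies $h^{(\ell)}\equiv\mathsf{bwl}_d^{(\ell)}$ for all $\ell\le L$.*
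3. *For all $\ell$, we have $\mathsf{hrwl}_1^{(\ell)}\preceq\mathsf{bwl}_{d+1}^{(\ell)}\preceq\mathsf{bwl}_d^{(\ell)}$. The three are equivalent if $d\ge m-1$.*
4. *If $d\le m-2$, some hypergraph on $m+2$ nodes has two nodes that $\mathsf{bwl}_{d+1}$ separates in one round and $\mathsf{bwl}_d$ never separates.*

The least width at which multi-affine messages can match $\mathsf{hrwl}_1$ is therefore exactly $m-1$, compared with $1$ for network (2). The lower bound holds on one fixed hypergraph, so extra depth and weights tailored to the input do not help. The proof is in Appendix C.

## 5 Hypergraph conditional MPNNs

### 5.1 A uniform Weisfeiler-Leman theorem for HC-MPNNs

An HC-MPNN is given a query $\mathbf q=q(u_1,\dots,u_{t-1},?,u_{t+1},\dots,u_k)$ with $q\in R$, on which its initialization and messages may depend. The initialization must satisfy *generalized target node distinguishability*: each source node $u_i$ gets a value shared with no other node. Define

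$$c_{\mathbf q}(v)=2^mc(v)+\sum_{i\ne t}2^{i-1}\,\mathbf 1_{v=u_i}.$$

This integer encodes $c(v)$ and the set of query positions occupied by $v$, so it satisfies the requirement. If $c$ already satisfies it, as assumed in Theorem 5.1 of Huang et al. (2025), then $c$ and $c_{\mathbf q}$ induce the same partition. In this section all tests start from $c_{\mathbf q}$. Applying Theorem 4.1 to this coloring gives the following.

**Corollary 5.1.** *Network (2) with initialization $\psi(c_{\mathbf q}(v))$ is an HC-MPNN of width $1$ with integer weights. It satisfies $h^{(\ell)}\equiv\mathsf{hrwl}_1^{(\ell)}$ for all $\ell$, across all hypergraphs and all queries.*

### 5.2 Hypergraph conditional networks

An HCNet starts from $h_v^{(0)}=\sum_{i\ne t}\mathbf 1_{v=u_i}(p_i+z_q)$, with positional encodings $p_i$ and a query vector $z_q$. Each layer updates $h_v$ using the sum

$$\sum_{(e,i)\in E(v)}g_{\rho(e),q}\Big(\bigodot_{j\ne i}\big(\alpha h_{e(j)}+(1-\alpha)p_j\big)\Big),\tag{3}$$

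where $\alpha$ is a scalar and $\odot$ is the coordinatewise product. Huang et al. (2025, Section 5.1) take the maps $g_{r,q}$ to be linear and diagonal.

**Proposition 5.2.** *Fix a query relation $q$. Every HCNet with linear maps $g_{r,q}$ satisfies $\mathsf{bwl}_1^{(\ell)}\preceq h^{(\ell)}$, whatever its width, depth, activation and positional encodings.*

For instance, on the facts (1) with query $r(a_1,a_2,?)$, such a network always scores $v$ and $v'$ equally (Appendix D). There is a further loss already for binary relations.

**Example 5.3.** Take the facts $r(u,v),r(v,v'),r(v',u)$ and the query $r(u,?)$. One round of $\mathsf{hrwl}_1$ separates $v$ from $v'$. In an HCNet both start at $0$. Whenever $h_v=h_{v'}$, linearity makes (3) equal to $g_{r,r}(\alpha(h_u+h_v)+(1-\alpha)(p_1+p_2))$ at both nodes. Hence they are never separated. $\diamond$

Huang et al. (2025, Appendices G and H) remark that their simulation also holds for HCNets. The examples show that this fails for linear $g_{r,q}$. Their Theorems 4.1 and 5.1 are unaffected, as the network constructed there has non-linear messages.

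Full power is restored by replacing the scalar $\alpha$ with one matrix per position. Let $h_v^{(\ell)}=\sigma(W^{(\ell)}z_v^{(\ell)}+b^{(\ell)})\in\mathbb R^d$, where

$$z_v^{(0)}=c_{\mathbf q}(v),\qquad z_v^{(\ell+1)}=\Big[h_v^{(\ell)}\ \Big\|\sum_{(e,i)\in E(v)}w^{(\ell)}_{\rho(e)}\odot\bigodot_{j\ne i}\big(P_j^{(\ell)}h_{e(j)}^{(\ell)}+p_j\big)\Big].\tag{4}$$

**Theorem 5.4.** *Let $\sigma:\mathbb R\to\mathbb R$ be analytic and not a polynomial. Fix $d\ge m-1$, $L\geq 0$, and any vectors $p_j\in\mathbb R^d$. For Lebesgue-almost every choice of the parameters $W^{(\ell)},b^{(\ell)},w_r^{(\ell)},P_j^{(\ell)}$, network (4) satisfies $h^{(\ell)}\equiv\mathsf{hrwl}_1^{(\ell)}$ for all $\ell\le L$, across all hypergraphs and all queries. For $d\le m-2$ and $L\ge1$, no choice does.*

The proof is in Appendix E. It applies equally to the unconditioned network with $z_v^{(0)}=c(v)$.

## 6 Summary, discussion, and limitations

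One softplus network of width one with integer weights matches $\mathsf{hrwl}_1$ on all relational hypergraphs. Without a non-linearity inside the messages, width $m-1$ is necessary and sufficient.

Our method relies on the logarithm in softplus, and it does not remove Schanuel's conjecture for sigmoid or $\tanh$. The networks in Theorems 4.4(2) and 5.4 use generic real weights. All results concern exact real arithmetic, and the guaranteed gap in Theorem 4.1 is far below floating-point resolution. We have not tested whether (4) improves on HCNets in practice.

## A Proof of Theorem 4.1

Let $\mathcal E$ be the smallest set of reals that contains $\psi(b+y_1+\dots+y_n)$ whenever $b$ is a positive rational, $n\ge0$, and $y_1,\dots,y_n\in\mathcal E$. Repetitions among the $y_i$ are allowed. By induction, all features and messages of (2) lie in $\mathcal E$.

**Lemma A.1.** *Let $y_1,\dots,y_n\in\mathcal E$ be distinct. If $a_0+\sum_{i=1}^na_iy_i=0$ with $a_0,\dots,a_n\in\mathbb Q$, then $a_0=\dots=a_n=0$.*

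*Proof.* Call $P\in\mathbb Z[X]$ *admissible* if it is monic of positive degree, all its other coefficients are even, and $P(0)=2$. Admissible polynomials are irreducible over $\mathbb Q$ by Eisenstein's criterion. If $Q_1,\dots,Q_k$ are admissible, with $k\ge0$, and $\beta\ge1$ is an integer, then

$$2+X^\beta Q_1\cdots Q_k\tag{5}$$

is admissible. Indeed, it is monic, it is congruent to a power of $X$ modulo $2$, and its constant term is $2$.

Each $y_i$ arises from finitely many applications of the rule defining $\mathcal E$. Let $\kappa$ be a common denominator of all the rationals $b$ used, and put $\theta=\exp(1/\kappa)$. We have

$$\psi\Big(b+\sum_{j=1}^k\log Q_j(\theta)\Big)=\log\big(2+\theta^{\kappa b}Q_1(\theta)\cdots Q_k(\theta)\big).$$

Induction on these applications therefore gives admissible polynomials $P_i$ with $y_i=\log P_i(\theta)$. They are distinct because the $y_i$ are.

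After clearing denominators, we may assume that all $a_i$ are integers. Exponentiating the relation gives $\theta^{\kappa a_0}\prod_iP_i(\theta)^{a_i}=1$. The number $\exp 1$ is transcendental (Hermite, 1873), hence so is $\theta$. It follows that

$$X^{\kappa a_0}\prod_iP_i(X)^{a_i}=1\quad\text{in }\mathbb Q(X).$$

The polynomials $X,P_1,\dots,P_n$ are distinct, monic and irreducible. By unique factorization, all exponents vanish. $\square$

**Lemma A.2.** *Let $b,b'\in\mathbb Q$, and let $y,y',y_j,y'_j\in\mathcal E$.*

1. *If $b+\sum_{j\in J}2^{j-1}y_j=b'+\sum_{j\in J'}2^{j-1}y'_j$ for finite sets $J,J'$ of positive integers, then $b=b'$, $J=J'$, and $y_j=y'_j$ for all $j\in J$.*
2. *If $y+2\sum_{x\in S}x=y'+2\sum_{x\in S'}x$ for finite multisets $S,S'$ over $\mathcal E$, then $y=y'$ and $S=S'$.*

*Proof.* By Lemma A.1, we may compare the rational terms and the coefficient of each $x\in\mathcal E$. In (1), the binary expansion of the coefficient of $x$ lists the positions $j$ with $y_j=x$. In (2), $y$ is the only element with an odd coefficient on the left, and $y'$ is the only one on the right. So $y=y'$, and the remaining coefficients give $S=S'$. $\square$

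*Proof of item (1).* We use induction on $\ell$. The function $\psi$ is injective, which settles $\ell=0$.

Assume the claim for $\ell$. By Lemma A.2(1), $\mu^{(\ell)}_{e,i}=\mu^{(\ell)}_{e',i'}$ holds exactly when $\rho(e)=\rho(e')$ and

$$\{(h^{(\ell)}_{e(j)},j)\mid j\ne i\}=\{(h^{(\ell)}_{e'(j)},j)\mid j\ne i'\}.$$

By Lemma A.2(2), $h_v^{(\ell+1)}=h_{v'}^{(\ell+1)}$ holds exactly when $h_v^{(\ell)}=h_{v'}^{(\ell)}$ and the two nodes receive the same multiset of messages. The induction hypothesis lets us replace $h^{(\ell)}$ by $\mathsf{hrwl}_1^{(\ell)}$ in both conditions. Together they then say that $\mathsf{hrwl}_1^{(\ell+1)}(v)=\mathsf{hrwl}_1^{(\ell+1)}(v')$. $\square$

*Proof of item (2).* By Lemma A.1, the sum of a finite multiset over $\mathcal E$ determines the multiset. Now apply item (1). $\square$

*Proof of item (3).* We use Theorem 4(2) of Nesterenko & Waldschmidt (1996). It states that if $Q\in\mathbb Z[X]$ is non-zero of degree at most $D$, and the absolute values of its coefficients sum to at most $\Lambda$, where $\Lambda\ge3$, then

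$$|Q(\exp1)|\ge\exp\big(-1.3\cdot10^5D^2(\log\Lambda+D)\big).$$

All biases in (2) are integers. So every feature and message equals $\log P(\exp1)$ for a polynomial $P$ built by (5). Its coefficients are non-negative, and $P(1)\le3^{\deg P}$ by induction, because $2+3^{n-1}\le3^n$ for $n\ge1$.

Let $D_\ell=K(2\Delta(|R|+2^m))^\ell$. The polynomials of layer $0$ have degree at most $D_0$. If those of layer $\ell$ have degree at most $D_\ell$, then those of layer $\ell+1$ have degree at most

$$1+D_\ell+2\Delta\big(|R|+(2^m-2)D_\ell\big)\le D_{\ell+1}.$$

Hence the polynomials $P,P'$ of $v,v'$ in layer $\ell$ have degree at most $D$. They differ by item (1). Apply the quoted bound to $P-P'$ with $\Lambda=2\cdot3^D$. Since $\log\Lambda+D\le2.8D$, we get

$$|P(\exp1)-P'(\exp1)|\ge\exp(-3.64\cdot10^5D^3).$$

Both values are at most $3^D\exp D\le\exp(2.1D)$. The claim follows from $|\log x-\log y|\ge|x-y|/\max(x,y)$. $\square$

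## B Proof of Corollary 4.3

All features of the first network lie in $\mathcal E$, as do the numbers $\psi(1+\lambda(v)_j)$. By Lemma A.2(1), $h_v^{(0)}$ determines $\lambda(v)$. By Lemma A.2(2), $h_v^{(\ell+1)}$ determines $h_v^{(\ell)}$ and $\{\!\!\{h_w^{(\ell)}\mid w\in N(v)\}\!\!\}$. The converses hold by definition. Induction gives the claim for nodes, and Lemma A.1 then gives it for graphs.

For the second network, use the features $(y_v,u_v)=(h_v-\log2,\ \log2)$. The identities $\operatorname{sp}(0)=\log2$ and $\psi(x)=\log2+\operatorname{sp}(x-\log2)$ give

$$y_v^{(\ell+1)}=\operatorname{sp}\Big(1+y_v^{(\ell)}+2\sum_{w\in N(v)}\big(y_w^{(\ell)}+u_w^{(\ell)}\big)\Big),\qquad u_v^{(\ell+1)}=\operatorname{sp}(0),$$

which is the stated layer.

For the initialization, two softplus layers compute the numbers $\psi(1+\lambda(v)_j)$ and a unit with value $\log 2$. A third computes $y_v^{(0)}$ and $u_v^{(0)}$ from them with integer weights.

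The pair $(y_v,u_v)$ and the scalar $h_v$ determine each other. The sum of the pairs over all nodes determines $\sum_vh_v$, and is determined by the multiset of colors. So this network also matches 1-WL. $\square$

## C Proof of Theorem 4.4

A non-zero real analytic function on $\mathbb R^n$ vanishes only on a null set (Mityagin, 2020). We use the following consequence.

($\star$) *Given countably many non-zero real analytic functions on $\mathbb R^n$, almost every point is a zero of none of them.*

The next lemma is standard, and we include its proof for completeness.

**Lemma C.1.** *Let $\sigma$ be analytic and not a polynomial. The functions $(w,b)\mapsto\sigma(w\cdot z+b)$, for $z\in\mathbb R^p$, are linearly independent. In particular, so are the functions $w\mapsto\exp(w\cdot z)$.*

*Proof.* Suppose that $\sum_{i=1}^na_i\sigma(w\cdot z_i+b)$ vanishes identically, with distinct $z_i$. Choose $w_0$ so that the numbers $t_i=w_0\cdot z_i$ are distinct. Put $w=xw_0$ and differentiate $k$ times at $x=0$. This gives $\sigma^{(k)}(b)\sum_ia_it_i^k=0$ for all $b$. No derivative of $\sigma$ vanishes identically, so $\sum_ia_it_i^k=0$ for all $k\ge0$. The Vandermonde determinant forces all $a_i=0$. $\square$

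**Lemma C.2.** *For every countable $Z\subseteq\mathbb R^p$, there is an analytic map $H:\mathbb R^p\to\mathbb R^d$ such that the family $(H(z)_s)_{z\in Z,\,1\le s\le d}$ is algebraically independent over $\mathbb Q$.*

*Proof.* By Lemma C.1 and ($\star$), there is a $w$ for which the numbers $y_z=\exp(w\cdot z)$, $z\in Z$, are linearly independent over $\mathbb Q$. Put $H(z)_s=\exp(a_sy_z)$, with $a\in\mathbb R^d$ still to be chosen.

The monomial with exponents $(n_{z,s})$ in these numbers equals $\exp(a\cdot x)$, where $x_s=\sum_zn_{z,s}y_z$. Distinct monomials give distinct vectors $x$. By Lemma C.1, every non-zero rational polynomial in the $H(z)_s$ is therefore a non-zero analytic function of $a$. Choose $a$ by ($\star$). $\square$

For a feature map $h$ and a $d$-pattern $f$ for $(r,i)$, define

$$S_v^{r,i,f}=\sum_{e:\ (e,i)\in E(v),\ \rho(e)=r}\ \prod_{j:\,f(j)\ne0}(h_{e(j)})_{f(j)}.\tag{6}$$

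*Proof of item (1).* The case $\ell=0$ is immediate. Suppose that $h=h^{(\ell)}$ is a function of $\chi=\mathsf{bwl}_d^{(\ell)}$.

Each coordinate of a multi-affine map $M_{r,i}((x_j)_{j\ne i})$ is a linear combination of the monomials $\prod_{f(j)\ne0}(x_j)_{f(j)}$. So the aggregated message at $v$ is a fixed linear function of the sums (6). The summand of $e$ in (6) depends only on $\mathrm{bag}_f^\chi(e)$. Hence $\mathsf{bwl}_d^{(\ell+1)}(v)$ determines all these sums and $h_v^{(\ell)}$, and therefore $h_v^{(\ell+1)}$. $\square$

*Proof of item (2).* Give the messages one coordinate for each triple $(r,i,f)$, so that the aggregated message is the list of all sums (6). Let $z_v^{(0)}=c(v)$, and let $z_v^{(\ell+1)}$ consist of $h_v^{(\ell)}$ and this list. There are countably many hypergraphs up to isomorphism, so $z^{(\ell)}$ takes countably many values. Take $H_\ell$ from Lemma C.2 for this set of values, and put $h_v^{(\ell)}=H_\ell(z_v^{(\ell)})$. The map $H_\ell$ is injective on this set, so $h^{(\ell)}\equiv z^{(\ell)}$.

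We show $z^{(\ell)}\equiv\mathsf{bwl}_d^{(\ell)}$ by induction, the case $\ell=0$ being trivial. The summand of $e$ in (6) is a monomial in the numbers $H_\ell(z)_s$. The exponent of $H_\ell(z)_s$ is the multiplicity, in the $s$-th bag of $e$, of the color corresponding to $z$. By algebraic independence, the sum (6) determines its multiset of monomials, and hence the multiset of the tuples $\mathrm{bag}^\chi_f(e)$ for $\chi=\mathsf{bwl}_d^{(\ell)}$. So $z_v^{(\ell+1)}$ determines $\mathsf{bwl}_d^{(\ell+1)}(v)$. The converse is item (1). $\square$

*Proof of item (3).* All three claims follow by induction on $\ell$. The tuple of colors of a fact determines all its bags, which gives the first refinement. Every $d$-pattern is also a $(d+1)$-pattern, which gives the second. If $d\ge m-1$, fix for each $(r,i)$ an injective $d$-pattern with no value $0$. Its bags list the colors position by position, so $\mathsf{bwl}_d$ recovers the multiset used by $\mathsf{hrwl}_1$. $\square$

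*Proof of item (4).* The construction is a combinatorial form of the classical fact that antisymmetrizing $d+2$ vectors of $\mathbb R^{d+1}$ gives zero.

Let $r$ have arity $m$. Take nodes $a_1,\dots,a_m,v_+,v_-$ with $c(a_j)=j$ and $c(v_\pm)=m+1$. For each permutation $\pi$ of $\{1,\dots,d+2\}$, add the fact

$$e_\pi=r\big(a_{\pi(1)},\dots,a_{\pi(d+1)},\ v_{\operatorname{sgn}\pi},\ a_{d+3},\dots,a_m\big).$$

These facts are distinct, and $v_\pm$ occur only at position $d+2$.

Let $\chi$ be any coloring and $f$ any $d$-pattern for $(r,d+2)$. Extend $f$ by $f(d+2)=0$. Since $f$ takes at most $d+1$ values, there are $j<j'\le d+2$ with $f(j)=f(j')$. The map $\pi\mapsto\pi\circ(j\ j')$ is a bijection from even to odd permutations. It preserves $\mathrm{bag}_f^\chi(e_\pi)$: if $f(j)=0$, it changes no position that lies in a bag, and otherwise it swaps two entries of one bag. So $v_+$ and $v_-$ receive the same multiset in every round of $\mathsf{bwl}_d$. They start with the same color, so they are never separated.

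Now take the $(d+1)$-pattern with $f(j)=j$ for $j\le d+1$ and $f(j)=0$ elsewhere. The tuple of bags $(\{\!\!\{1\}\!\!\},\dots,\{\!\!\{d+1\}\!\!\})$ arises only from the identity permutation. It occurs at $v_+$ and not at $v_-$, so $\mathsf{bwl}_{d+1}^{(1)}$ separates them. $\square$

## D Proof of Proposition 5.2

The initial feature is a function of $c_{\mathbf q}$. Suppose that $h=h^{(\ell)}$ is a function of $\chi=\mathsf{bwl}_1^{(\ell)}$. Expand the products in (3) and use the linearity of $g_{r,q}$. Each coordinate of (3) becomes a fixed linear combination of sums

$$\sum_{e:\ (e,i)\in E(v),\ \rho(e)=r}\ \prod_{j\in J}(h_{e(j)})_s,$$

where $s$ is a coordinate and $J$ is a set of positions other than $i$. The summand of $e$ depends only on $\{\!\!\{\chi(e(j))\mid j\in J\}\!\!\}$. This is the bag of the $1$-pattern given by the indicator function of $J$. Hence $\mathsf{bwl}_1^{(\ell+1)}(v)$ determines (3), and so it determines $h_v^{(\ell+1)}$. $\square$

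The facts (1) are the case $m=3$, $d=1$ of the construction in Appendix C. That argument applies to every initial coloring in which $v$ and $v'$ agree. This gives the claim about the query $r(a_1,a_2,?)$.

## E Proof of Theorem 5.4

**Lemma E.1.** *Let $Z\subseteq\mathbb R^p$ be countable. There are $W,b$ such that $H(z)=\sigma(Wz+b)\in\mathbb R^d$ has the following property. For each $1\le k\le d$, the tensors $H(z_1)\otimes\dots\otimes H(z_k)$, indexed by $(z_1,\dots,z_k)\in Z^k$, are linearly independent over $\mathbb Q$.*

*Proof.* The entry $(1,2,\dots,k)$ of this tensor is $\prod_{s=1}^k\sigma(W_s\cdot z_s+b_s)$, where $W_s$ is row $s$ of $W$. Different factors depend on disjoint sets of parameters. By Lemma C.1, applied to one factor at a time, these products are linearly independent functions of $(W,b)$. Apply ($\star$) to their non-trivial finite rational combinations. $\square$

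*Proof of the theorem.* Since $c_{\mathbf q}$ is a coloring by positive integers, it suffices for the first claim to treat all such colorings. We first construct one choice of parameters with $z^{(\ell)}\equiv h^{(\ell)}\equiv\mathsf{hrwl}_1^{(\ell)}$ for all $\ell\le L$. The test refines $z^{(\ell)}$ and $h^{(\ell)}$ for every choice, because (4) is an HR-MPNN run on the initial coloring.

Suppose that $z^{(\ell)}\equiv\mathsf{hrwl}_1^{(\ell)}$, as holds for $\ell=0$. Choose $W^{(\ell)},b^{(\ell)}$ by Lemma E.1 for the countable set of values of $z^{(\ell)}$. The case $k=1$ gives $h^{(\ell)}\equiv z^{(\ell)}$. Since $\mathsf{ar}(r)-1\le d$, the tensor

$$T_v^{r,i}=\sum_{e:\ (e,i)\in E(v),\ \rho(e)=r}\ \bigotimes_{j\ne i}h^{(\ell)}_{e(j)}$$

determines the multiset of color tuples of the facts in the sum. For unary $r$, it is simply their number. So if $\mathsf{hrwl}_1^{(\ell+1)}$ separates $v$ from $v'$, then either $h_v^{(\ell)}\ne h_{v'}^{(\ell)}$, or $T_v^{r,i}\ne T_{v'}^{r,i}$ for some $(r,i)$. In the first case, $z_v^{(\ell+1)}\neq z_{v'}^{(\ell+1)}$ already.

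For the second case, let $\omega_r$ be the first entry of $w_r^{(\ell)}$, and let $x_j$ be the first row of $P_j^{(\ell)}$. The first coordinate of the aggregated message at $v$ is the polynomial

$$F_v(\omega,x)=\sum_{(e,i)\in E(v)}\omega_{\rho(e)}\prod_{j\ne i}\big(x_j\cdot h^{(\ell)}_{e(j)}+(p_j)_1\big).$$

In the coefficient of $\omega_r$, the homogeneous part of degree $\mathsf{ar}(r)-1$ is $\sum_i\langle T_v^{r,i},\bigotimes_{j\ne i}x_j\rangle$. Different values of $i$ contribute different monomials, because the $i$-th term omits exactly the block $x_i$ from $x_1,\dots,x_{\mathsf{ar}(r)}$. So $F_v$ determines every $T_v^{r,i}$, and $F_v-F_{v'}$ is a non-zero polynomial. By ($\star$), one choice of $\omega,x$ makes all these countably many differences non-zero. This gives $z^{(\ell+1)}\equiv\mathsf{hrwl}_1^{(\ell+1)}$ and completes the construction.

Now fix $\ell\le L$ and nodes $v,v'$ separated by $\mathsf{hrwl}_1^{(\ell)}$. The quantity $\|h_v^{(\ell)}-h_{v'}^{(\ell)}\|^2$ is an analytic function of all the parameters, and it is non-zero at the choice just constructed. There are countably many such pairs up to isomorphism, so ($\star$) proves the first claim.

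For $d\le m-2$, take the hypergraph of Theorem 4.4(4) and the query $r(a_1,\dots,a_{d+1},?,a_{d+3},\dots,a_m)$. Then $c_{\mathbf q}$ induces the same partition as $c$. Network (4) is multi-affine of width $d$. By Theorem 4.4 it never separates $v_+$ from $v_-$, whereas $\mathsf{hrwl}_1^{(1)}$ does. $\square$
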